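# Trained Diffusion Models Cannot Hide Their Errors: A Converse to the Score Matching Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding a solenoidal field to the true score leaves every marginal of a diffusion sampler unchanged. For arbitrary networks, the $L^2$ score error therefore gives no lower bound on the error in the marginals. We ask whether score matching can converge to such an invisible error, and show that it cannot. The only feature of training we use is that the population loss is stationary under rescaling of the network's output. We prove three results for such networks. First, an integrated squared score error $\mathcal E\le d$ forces a $\chi^2$ divergence of at least $c\,\mathcal E^2/(dL)^2$ between the learned and true marginals at some noise level. Here $d$ is the dimension and $L$ is the logarithmic range of noise levels. The data need only a second moment, the network needs no smoothness, and the sampler may be the SDE or the ODE. Under a growth condition the same bound holds in KL divergence. Second, we compute the best constant for each data distribution in the limit of small error. The factor $d^2$ is optimal in general and improves to $d$ for log-concave data. Third, we show where the converse stops: without the growth condition it fails for every Rényi divergence of order below two, and it fails if only the endpoint of the reverse SDE is observed.

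## 1 Introduction

Denoising score matching (DSM) [22, 20] fits a network $\hat s_t$ to the scores $s_t=\nabla\log p^\star_t$ of the noised data. Samples are drawn from a reverse diffusion driven by $\hat s_t$, whose marginals we denote by $\hat p_t$. The basic guarantee for this procedure [19, 7] bounds the error in the marginals by the score error $e_t=\hat s_t-s_t$:

$$
\sup_t \mathrm{KL}(p^\star_t\,\|\,\hat p_t)\le \tfrac12\mathcal E,\qquad \mathcal E=\int_{t_0}^T\mathbb E_{p^\star_t}|e_t|^2\,dt. \tag{Girsanov}
$$

Khelifa, Turner and Venkataramanan [14] showed that $\mathcal E$ can be replaced by the energy $\mathcal E_{\rm obs}$ of the gradient part of $e$ in its Helmholtz–Hodge decomposition. They also showed that (Girsanov) has no converse. A purely solenoidal error is *invisible*: it gives $\hat p_t=p_t^\star$ for all $t$, however large it is. Their counterexamples are made by adding a field to the true score, whereas the networks in use are obtained by least squares. We therefore ask:

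*Can score matching itself produce an error that the marginals do not see?*

It cannot, because two orthogonality relations conflict. If the loss cannot be lowered by rescaling the output, then $e$ is orthogonal to $\hat s$. We call such a network *gain-stationary*. If $e$ is invisible, it is orthogonal to all gradients, including $s$. An error with both properties is orthogonal to $\hat s-s=e$ and so vanishes. In other words, least squares responds to a solenoidal error by shrinking the output, and the shrinkage is a gradient error.

Turning this observation into a bound on a divergence takes more work, since a large gradient error can also leave the marginals almost unchanged. We show that shrinkage is detected by a specific statistic, a truncation of $\log p_t^\star$. For gain-stationary networks with $\mathcal E\le d$ we obtain

$$
\sup_t\chi^2(\hat p_t\,\|\,p^\star_t)\ \ge\ c\,\frac{\mathcal E^2}{d^2L^2},\qquad L=1+\log\frac{T}{t_0}. \tag{Converse}
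$$

The right-hand side contains the full score error, including its solenoidal part.

**Contributions.**

- **A converse to the Girsanov bound.** We prove (Converse) for the SDE and ODE samplers and all unimodal loss weightings, and its KL version under a growth condition (Theorem 3.2). The theorem covers arbitrary networks through one extra term, which can be estimated from DSM residuals. For samplers that end with an equilibrated Langevin corrector, a converse holds for the output itself (Proposition 3.3).
- **The exact constant.** For every data distribution we determine, to first order, the largest score error compatible with a given marginal error (Theorem 4.1). The worst-case dependence on $d$ remains optimal for errors of order $d$ (Proposition 4.2).
- **The limits of the converse.** Order two is the exact threshold among Rényi divergences, and the supremum over noise levels cannot be replaced by the endpoint (Theorem 4.3).

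**Related work.** The invisibility of solenoidal fields in diffusion models was observed by Horvat and Pfister [12] and Vuong et al. [23]. The quantitative work that followed [14, 9, 11] sharpens (Girsanov) as an upper bound. The closest lower bound is that of Khelifa et al. [15]. Under moment conditions on the path-space likelihood ratio and energy, they prove $\chi^2(\hat p_{t_0}\|p^\star_{t_0})\ge\frac14\omega\mathcal E-O(\mathcal E^2)$. The observability coefficient $\omega\in[0,1]$ depends on the unknown error field and can vanish. To our knowledge, (Converse) is the first lower bound in terms of the full score error that has no such coefficient. Appendix A credits the tools we use.

**Notation.** The Euclidean norm is $|\cdot|$, and $\log_+=\max(\log,0)$. For a signed measure $\nu$ we write $\nu(F)=\int F\,d\nu$, and $\mathrm{sd}_t(F)$ is the standard deviation of $F$ under $p^\star_t$. We use $\chi^2(q\|p)=\int(q/p-1)^2p$ and $H^2(q,p)=\int(\sqrt q-\sqrt p)^2$. Recall that $H^2$ is at most the KL divergence in either direction. The letters $c,C$ denote positive absolute constants that may change from line to line.

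## 2 Background

**Forward diffusion.** Let $X_0\sim p^\star$ on $\mathbb R^d$ and $X_t=X_0+\sqrt t\,Z$, with $Z$ an independent standard Gaussian. The density of $X_t$ is $p_t^\star$, and $t$ ranges over $[t_0,T]$ with $T\ge2t_0>0$. A variance-preserving process $\alpha X_0+\sigma Z$ takes this form after dividing by $\alpha$ and setting $t=\sigma^2/\alpha^2$. This change of variables preserves both sides of (Girsanov).

**Score estimation.** Fix a $C^1$ weight $\lambda:[t_0,T]\to[0,1]$ with $\int|\lambda'|\le2$. Every unimodal $C^1$ weight has this form after normalization. Define

$$
\langle v,w\rangle=\int_{t_0}^T\lambda(t)\,\mathbb E_{p_t^\star}[v_t\cdot w_t]\,dt,\qquad \|v\|^2=\langle v,v\rangle,\qquad \mathcal E=\|e\|^2,\qquad \mathcal J=\|s\|^2 .
$$

Since $s_t(x)=-\mathbb E[Z\mid X_t=x]/\sqrt t$, we have $\mathcal J\le dL$. The population DSM loss is

$$
\mathcal L(\hat s)=\int_{t_0}^T\lambda\,\mathbb E\big|\hat s_t(X_t)+Z/\sqrt t\big|^2dt=\mathcal E+\Big(d\int_{t_0}^T\frac{\lambda}{t}\,dt-\mathcal J\Big). \tag{1}
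$$

**Gain stationarity.** The derivative of the loss under rescaling of the output is measured by

$$
\delta:=\frac12\frac{d}{da}\mathcal L(a\hat s)\Big|_{a=1}=\langle e,\hat s\rangle=\int_{t_0}^T\lambda\,\mathbb E\big[\hat s_t(X_t)\cdot\big(\hat s_t(X_t)+Z/\sqrt t\big)\big]dt. \tag{2}
$$

A network is *gain-stationary* if $\delta=0$. It is *gain-stationary at level $t$* if $\mathbb E_{p^\star_t}[e_t\cdot\hat s_t]=0$.

Suppose $\hat s$ is linear in the parameters of its last layer, as in the usual noise-prediction parametrization. Then $\delta=0$ at every critical point of $\mathcal L$, and $\delta\le0$ at every critical point of $\mathcal L$ plus weight decay. Any other nonzero network becomes gain-stationary when multiplied by the loss-minimizing scalar $1-\delta/\|\hat s\|^2$.

**Learned reverse process.** Let $\eta\ge0$ and $\kappa=(1+\eta)/2$. The sampler runs from $T$ down to $t_0$ with drift $\kappa\hat s_t$ and noise amplitude $\sqrt\eta$. Its marginals solve

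$$
-\partial_t\hat p_t=-\kappa\,\nabla\cdot(\hat p_t\hat s_t)+\tfrac\eta2\Delta\hat p_t. \tag{3}
$$

The reverse SDE is $\eta=1$ and the probability flow ODE is $\eta=0$. For every $\eta$, the curve $p^\star_t$ solves (3) with $s$ in place of $\hat s$. We measure the marginal error by

$$
D_\chi=\sup_{t\in[t_0,T]}\chi^2(\hat p_t\|p_t^\star)^{1/2},\qquad D_H=\sup_{t\in[t_0,T]}H(\hat p_t,p_t^\star).
$$

**Observable error.** As in [14], $\mathcal G_t$ is the closure of $\{\nabla\varphi:\varphi\in C_c^\infty\}$ in $L^2(p^\star_t;\mathbb R^d)$. We write $\Pi$ for the projection onto $\mathcal G_t$ at each $t$, and $\mathcal E_{\rm obs}=\|\Pi e\|^2$.

**Assumptions.** We assume (A1) and (A2) throughout, and (A3) only where stated.

- **(A1) Data.** $\mathbb E|X_0|^2\le dT$.
- **(A2) Sampler.** The field $\hat s$ is Borel and locally bounded, $\mathcal E<\infty$, and $(\hat p_t)$ is a weakly continuous curve of probability measures solving (3) in the sense of distributions.
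- **(A3) Growth.** For some $K\ge1$, $|\hat s_t(x)|\le K\big(\sqrt{d/t}+|s_t(x)|\big)$ for all $t,x$.

**Role of the assumptions.** Assumption (A1) says that the largest noise level dominates the data. Without it, Section 3 holds with $T$ replaced by $\mathbb E|X_0|^2/d$ in the definition of $L$. Assumption (A2) allows any initialization and does not require uniqueness. Assumption (A3) holds for the true score and for any noise predictor with output norm at most $K\sqrt d$.

## 3 Score Errors at Stationarity: Lower Bounds on the Marginal Error

Substituting $\hat s=e+s$ in (2) gives

$$
\mathcal E-\delta=-\langle e,s\rangle. \tag{4}
$$

At a gain-stationary point, the full quadratic error thus equals the correlation of the error with a single gradient field.

**Proposition 3.1.** *Every network satisfies $|\mathcal E-\delta|\le\sqrt{\mathcal J\,\mathcal E_{\rm obs}}$. In particular, if $\delta\le0$ then $\mathcal E^2\le\mathcal J\,\mathcal E_{\rm obs}$.*

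*Proof.* We have $s_t\in\mathcal G_t$ (Appendix B.1), so $\langle e,s\rangle=\langle\Pi e,s\rangle$. Apply Cauchy–Schwarz in (4). ∎

Equality holds for $\hat s=(1-\beta)s+\sqrt{\beta(1-\beta)}\,w$, where $\beta\in[0,1]$ and $w$ is solenoidal with $\|w\|=\|s\|$. This network has $\delta=0$, $\mathcal E=\beta\mathcal J$ and $\mathcal E_{\rm obs}=\beta^2\mathcal J$.

Since $\mathcal E_{\rm obs}$ bounds the divergence only from above, Proposition 3.1 does not say how far the marginals move. Our main result does (proof in Appendix B.2).

**Theorem 3.2.** *For every $\eta\ge0$ and every weight $\lambda$ as above:*

*(i) $\ \mathcal E\le2\delta+C\,dL\,D_\chi(1+LD_\chi)$.*

*(ii) Under (A3), $\ \mathcal E\le2\delta+CK\,dL\,D_H(1+LD_H)$.*

*In particular, if $\delta\le0$, then*

$$
\sup_t\chi^2(\hat p_t\|p^\star_t)\ge c\,\frac{\min(\mathcal E,d)^2}{d^2L^2},
\qquad\text{and under (A3),}\qquad
\sup_t\mathrm{KL}(p^\star_t\|\hat p_t)\ge c\,\frac{\min(\mathcal E,d)^2}{K^2d^2L^2}.
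$$

Take $\lambda\equiv1$, $\eta=1$ and $\hat p_T=p_T^\star$, and assume also the regularity conditions of [14, Theorem 3.2]. Applying that theorem on each interval $[t,T]$, we find that a gain-stationary network satisfying (A3) obeys

$$
c\,\frac{\min(\mathcal E,d)^2}{K^2d^2L^2}\ \le\ \sup_t\mathrm{KL}(p^\star_t\|\hat p_t)\ \le\ \tfrac12\mathcal E_{\rm obs}\ \le\ \tfrac12\mathcal E .
$$

For these networks the marginal error, the observable error and the full error tend to zero together, at polynomially related rates.

If the sampler ends by running a Langevin corrector to equilibrium, its output alone reveals the score error at that noise level (proof in Appendix B.3).

**Proposition 3.3.** *Let $\hat s_t\in L^2(p_t^\star)$ be gain-stationary at level $t$. Let $\pi$ be an invariant law of $dY=\hat s_t(Y)\,d\tau+\sqrt2\,dB$ with $\chi^2(\pi\|p_t^\star)\le D^2$, where $D>0$. Then*

$$
\big(t\,\mathbb E_{p_t^\star}|e_t|^2\big)^{1/2}\le(2d)^{1/4}\sqrt D+CD\sqrt{d\,(L+\log_+(1/D))}.
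$$

For small $D$ this reads $D^2\ge(1-o(1))\,(t\,\mathbb E_{p_t^\star}|e_t|^2)^2/(2d)$.

**Remarks**

1. *Excess entropy.* The mechanism is exact for affine networks $\hat s_t(x)=b_t-M_tx$ when $\eta=0$, $\lambda\equiv1$ and $\hat p_T=p_T^\star$. The differential entropies of $\hat p_t$ and $p^\star_t$ have $t$-derivatives $\frac12\operatorname{tr}M_t=\frac12\mathbb E_{p_t^\star}[\hat s_t\cdot s_t]$ and $\frac12\mathbb E_{p_t^\star}|s_t|^2$. By (4), the entropy of $\hat p_{t_0}$ exceeds that of $p^\star_{t_0}$ by $\frac12(\mathcal E-\delta)$. At stationarity, the whole Girsanov bound appears as excess entropy of the samples.

2. *DSM selects too small a gain for the observable error.* The fields $\hat s$ and $e$ have the same solenoidal part. If $\delta=0$, the derivative of $\mathcal E_{\rm obs}(a\hat s)$ at $a=1$ is therefore $2\langle\Pi e,\Pi\hat s\rangle=-2(\mathcal E-\mathcal E_{\rm obs})$. Whenever a solenoidal error is present, slightly enlarging the output improves the bound of [14].

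3. *A diagnostic without a critic.* Formula (2) gives an unbiased estimator of $\delta$ from held-out data. By Proposition 3.1, a network with large $\mathcal E$ and sufficiently small $\mathcal E_{\rm obs}$ must have $\delta\approx\mathcal E$. This offers a check on the solenoidal plateau reported in [14]. There the full error is computed from the DSM residual [14, Appendix E], whose mean square also contains the network-independent term in (1). Unless it is subtracted, that term alone produces a plateau. We have not run this check.

## 4 From a Uniform Bound to the Exact Constant

In this section $d\ge2$, $\lambda\equiv1$, $\eta=1$ and $\hat p_T=p_T^\star$.

### 4.1 The Largest Score Error Compatible with Accurate Marginals

The best constant is determined by the fluctuations of the log-density and of the squared score. Define

$$
\Gamma=\mathrm{sd}_{t_0}(\log p^\star_{t_0})+\frac12\int_{t_0}^T\mathrm{sd}_t\big(|s_t|^2\big)\,dt .
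$$

**Theorem 4.1.**

*(i) If $\delta\le0$ and $D_\chi\le D$ with $D>0$, then*

$$
\sqrt{\mathcal E}\le\sqrt{\Gamma D}+CD\sqrt{dL\,(L+\log_+(1/D))}.
$$

*(ii) For every data distribution, with the supremum taken over networks,*

$$
\lim_{D\downarrow0}\ \frac1D\sup\{\mathcal E:\ \delta=0,\ D_\chi\le D\}=\Gamma .
$$

*(iii) Always $\Gamma\le CdL$, and $\Gamma\ge c\,dL$ for an equal mixture of $\mathcal N(0,TI)$ and a point mass at the origin. For log-concave data $\Gamma\le\sqrt d\,L$, and for a point mass $\Gamma=\sqrt{d/2}\,L$.*

The proof is in Appendix B.4. By (ii) and (iii), the exponent of $\mathcal E$ and the factor $d^2L^2$ in (Converse) are optimal. The next result shows that the factor $d^2$ is needed at every error size up to order $d$, even for networks with a small growth constant (proof in Appendix B.5).

**Proposition 4.2.** *There is a data distribution with the following property. For each $\varepsilon\in(0,1]$, some network is gain-stationary at every level, satisfies (A3) with $K=2$, and has $c\,\varepsilon d\le\mathcal E\le C\varepsilon d$ and $D_\chi\le C\varepsilon$.*

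### 4.2 What Can Remain Hidden

Theorem 3.2(i) uses the $\chi^2$ divergence and all noise levels. Both choices are needed (proof in Appendix B.6).

**Theorem 4.3.**

*(i) Orders below two. Let the data be a point mass, and let $d\ge d_0$, an absolute constant. For every $\alpha\in(1,2)$ and $\varepsilon>0$ there is a smooth gain-stationary network of linear growth with $\mathcal E\ge c\,dL$ such that, for all $t$,*

$$
\hat p_t\ge(1-\varepsilon)p_t^\star,\qquad \mathbb E_{p_t^\star}\big|\hat p_t/p_t^\star-1\big|^\alpha\le\varepsilon .
$$

*(ii) The endpoint. For some Gaussian data in $\mathbb R^2$, there is a linear network, gain-stationary at every level, with $\mathcal E>0$ and $\hat p_{t_0}=p^\star_{t_0}$.*

In (i) the score error is a constant fraction of the score itself. Yet both KL divergences, and the order-$\alpha$ Rényi divergence, can be made arbitrarily small at all noise levels. So (A3) cannot be dropped from Theorem 3.2(ii). By Proposition 3.1 these networks also have $\mathcal E_{\rm obs}\ge c\,dL$.

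The construction lets shrinkage push mass outward and returns that mass through many thin tubes. Inside the tubes the learned density far exceeds the true one. The DSM loss weights errors by the true density, so the return flow costs little.

## 5 Discussion and Future Work

At a critical point of score matching, a solenoidal error comes with a gradient error of a specific form, and the marginals detect it. The effect is of second order: an error energy $\mathcal E$ guarantees a divergence only of order $\mathcal E^2/\Gamma^2$. A trained network can therefore have a mostly solenoidal error, and the bound of [14] can be much smaller than (Girsanov). It cannot have exact marginals unless its score is exact. Using the solenoidal freedom at no cost requires a different objective, such as flux matching [17].

Our results concern continuous-time samplers and the population loss. An overfitted or unconverged network may have $\delta>0$, and Theorem 3.2 then gives a lower bound only when $\delta<\mathcal E/2$. We do not know which conditions on the data or the architecture exclude the cancellation across noise levels used in Theorem 4.3(ii). Such conditions would be needed for an endpoint converse without a corrector.

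## Appendix A. Extended Related Work

**Orthogonality and calibration.** The relation $\langle e,\hat s\rangle=0$ is the orthogonality principle of least squares. Błasiok et al. [1] use optimality under simple post-processing in a similar way to explain the calibration of classifiers, and Pang et al. [16] calibrate score networks by an additive correction. Bogachev and Röckner [3] showed that the score of an invariant measure is the gradient projection of the drift, so that the drift has the larger norm. Least squares gives the opposite inequality, and the case $\mathcal E_{\rm obs}=0$ of Proposition 3.1 amounts to combining the two. The constant term in (1) is classical [22] and is studied in [6]. Remark 1 uses de Bruijn's identity [21].

**Test functions and constructions.** Giapitzakis et al. [11] bound the error in a given statistic from above by an adjoint estimate. We also compare two Fokker–Planck equations on a test function, but choose it so that the forcing term is the score error itself. The bound $t|s|^2\le2u$ below is known from empirical Bayes theory [13, 18]. The tube radius in Theorem 4.3(i) follows the critical capacity scaling of Cioranescu and Murat [8].

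## Appendix B. Proofs of Main Results

We write $p_t$ for $p^\star_t$. Time integrals are over $[t_0,T]$ unless indicated.

### B.1 Preliminary results

Define

$$
u_t(x)=-\log p_t(x)-\tfrac d2\log(2\pi t)=-\log\mathbb E\exp\Big(-\frac{|x-X_0|^2}{2t}\Big),\qquad m_t(x)=\mathbb E\big[|Z|^2\mid X_t=x\big].
$$

**Lemma B.1.**

*(i) The function $u$ is smooth and nonnegative, and tends to infinity as $|x|\to\infty$, uniformly in $t$. Moreover*

$$
\nabla u=-s,\qquad \partial_tu=-\frac m{2t},\qquad \Delta u=|s|^2+\frac{d-m}t .
$$

*(ii) We have $t|s|^2\le m\le2u$, $\ \mathrm{sd}_t(m_t)\le\sqrt{2d}$, and $\|m_t\|_{L^4(p_t)}\le Cd$.*

*(iii) For $a\ge0$, $\ p_t\{u_t>2d(L+a)\}\le3\exp(-a)$. In particular $\|u_t\|_{L^2(p_t)}\le CdL$.*

*Proof.* (i) We have $u_t\ge u_T\geq 0$, and $u_T\to\infty$ by dominated convergence. The formulas follow by differentiating under the expectation, which gives $\Delta p_t/p_t=(m-d)/t$.

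(ii) The law of $X_0$ given $X_t=x$ has density $x_0\mapsto\exp(u-|x-x_0|^2/2t)$ with respect to $p^\star$. Its relative entropy is $u-m/2$, which must be nonnegative. The other claims follow from the conditional Jensen inequality and the moments of $|Z|^2$.

(iii) Let $R=\sqrt{dT}$ and let $V$ be the volume of the ball of radius $R$. Its $\mathcal N(0,TI)$-measure is at most one, so $\log V\le\frac d2(1+\log(2\pi T))$. The function $\varrho(x)=(2V)^{-1}\min\{1,(R/|x|)^{2d}\}$ is a probability density, and

$$
u_t\le\log\frac{\varrho}{p_t}+\log2+\frac{dL}2+d\log_+\frac{|x|^2}{dT}.
$$

We have $\mathbb E_{p_t}[\varrho/p_t]=1$ and $\mathbb E|X_t|^2\le2dT$. By Markov's inequality, $\log(\varrho/p_t)$ and $\log_+(|x|^2/dT)$ are both at most $a$ outside a set of probability $3\exp(-a)$. There, $u_t\le2d(L+a)$. ∎

**The test function.** Fix a smooth nonincreasing $\psi:\mathbb R\to[0,1]$ with $\psi=1$ on $(-\infty,1]$, $\psi=0$ on $[2,\infty)$ and $|\psi'|\le2$. For $A\ge2d$ set

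$$
f=\int_0^{u}\psi(y/A)\,dy,\qquad g=-\partial_tf+\kappa\,s\cdot\nabla f+\tfrac\eta2\Delta f .
$$

By Lemma B.1(i), $f$ is smooth and is constant outside a compact set. Its gradient $-\psi(u/A)s$ tends to $-s$ in $L^2(p_t)$ as $A\to\infty$, which shows that $s_t\in\mathcal G_t$. The same lemma gives

$$
g=\frac{\psi(u/A)}{2t}\big[m-t|s|^2+\eta(d-m)\big]+\frac{\eta}{2A}\psi'(u/A)\,|s|^2. \tag{5}
$$

Lemma B.1(ii) then implies

$$
0\le f\le\min(u,2A),\qquad|\nabla f|^2\le\frac{4A}t\mathbf 1_{\{u\le2A\}},\qquad|g|\le\frac\kappa t(d+2m)\mathbf 1_{\{u\le2A\}}. \tag{6}
$$

**Lemma B.2.** *Let $\nu_t=\hat p_t-p_t$ and $h(t)=\nu_t(f_t)$. Then $\mathcal E-\delta=I_1-I_2-I_3$, where*

$$
I_1=\frac1\kappa\Big(\lambda(t_0)h(t_0)-\lambda(T)h(T)+\int\lambda'h\,dt-\int\lambda\,\nu_t(g_t)\,dt\Big),
$$

$$
I_2=\int\lambda\,\nu_t(e_t\cdot\nabla f_t)\,dt,\qquad I_3=\langle e,\nabla f+s\rangle .
$$

*Proof.* Up to an additive constant, $f$ is smooth with compact support. We may therefore test (3) against it, both for $\hat p$ and for $p$. Subtracting, we find that $h$ is absolutely continuous and that for a.e. $t$,

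$$
-h'=\nu_t(g_t)+\kappa\,\mathbb E_{p_t}[e_t\cdot\nabla f_t]+\kappa\,\nu_t(e_t\cdot\nabla f_t).
$$

Multiplying by $\lambda/\kappa$ and integrating by parts in $t$ gives $\langle e,\nabla f\rangle=I_1-I_2$. By (4), $\mathcal E-\delta=\langle e,\nabla f\rangle-I_3$. ∎

**Choice of $A$.** Given $D>0$, we take

$$
A=2d\big(L+4\log_+(1/D)\big),\qquad\text{so that}\qquad p_t\{u_t>A\}\le3D^4. \tag{7}
$$

Since $|\nabla f+s|^2\le (m/t)\mathbf 1_{\{u>A\}}$, Cauchy–Schwarz and Lemma B.1(ii) give

$$
\mathbb E_{p_t}|\nabla f_t+s_t|^2\le\frac{CdD^2}t,\qquad\big\|(d+m_t)\mathbf 1_{\{u_t>A\}}\big\|_{L^2(p_t)}\le CdD. \tag{8}
$$

### B.2 Proof of Theorem 3.2

*Proof of (i).* We may assume $D_\chi<\infty$. Let $D>D_\chi$ and choose $A$ by (7). By Cauchy–Schwarz,

$$
|\nu_t(F)|\le D\,\mathrm{sd}_t(F)\le D\,\|F\|_{L^2(p_t)}. \tag{9}
$$

From (6) and Lemma B.1 we get $|h|\le CdLD$ and $|\nu_t(g_t)|\le C\kappa dD/t$. Since $\kappa\ge\frac12$, $\lambda\le1$, $\int|\lambda'|\le2$ and $\int dt/t\le L$, it follows that $|I_1|\le CdLD$.

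By (6), (9) and Cauchy–Schwarz in time,

$$
|I_2|\le D\int\lambda\,\|e_t\|_{L^2(p_t)}\sqrt{4A/t}\;dt\le2D\sqrt{AL\mathcal E}.
$$

By (8), $|I_3|\le CD\sqrt{dL\mathcal E}$. Hence

$$
|I_2|+|I_3|\le CD\sqrt{AL\mathcal E}\le\tfrac12\mathcal E+CALD^2. \tag{10}
$$

Because $D\log_+(1/D)\le\frac12$, we have $ALD^2\le4dLD(1+LD)$. Lemma B.2 now gives $\frac12\mathcal E\le\delta+CdLD(1+LD)$. Let $D\downarrow D_\chi$.

*Proof of (ii).* Let $D>D_H$ and choose $A$ by (7). Densities with respect to a common dominating measure satisfy $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$. Therefore

$$
|\nu_t(F)|\le2D\|F\|_{L^2(p_t)}+D^2\sup|F| .
$$

The first term is handled as in (i). For the second, note that $t|s|^2\le m\le4A$ on $\{u\le2A\}$. So (6) and (A3) give

$$
\sup|f_t|\le2A,\qquad\sup|g_t|\le9\kappa A/t,\qquad\sup|e_t\cdot\nabla f_t|\le10KA/t .
$$

These add at most $CKALD^2$ to $|I_1|+|I_2|$, and we conclude as before.

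For the last assertion, let $\delta\le0$. Either $D_\chi\ge1/L$, or (i) gives $\mathcal E\le CdLD_\chi$. In both cases $D_\chi\ge c\min(\mathcal E,d)/(dL)$. The same argument applies to $D_H$ with an extra factor $K$, and $H^2\le\mathrm{KL}$. ∎

### B.3 Proof of Proposition 3.3

Fix $t$, choose $A$ by (7), and put $\nu=\pi-p_t$ and $\tilde g=s\cdot\nabla f+\Delta f$. Integration by parts gives $\mathbb E_{p_t}\tilde g=0$. Invariance gives $\pi(\tilde g+e\cdot\nabla f)=0$. Gain stationarity at level $t$ therefore yields

$$
\mathbb E_{p_t}|e|^2=-\mathbb E_{p_t}[e\cdot s]=-\nu(\tilde g)-\nu(e\cdot\nabla f)-\mathbb E_{p_t}[e\cdot(\nabla f+s)].
$$

By Lemma B.1, $\tilde g=(d-m)/t$ on $\{u\le A\}$, and elsewhere the two differ by at most $(d+2m)/t$. By (8), $\mathrm{sd}_t(\tilde g)\le(\sqrt{2d}+CdD)/t$. Set $y^2=t\,\mathbb E_{p_t}|e|^2$. Using (6), (8) and (9), we obtain

$$
y^2\le\sqrt{2d}\,D+CdD^2+CD\sqrt A\,y .
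$$

The claim follows, since $y^2\le a+by$ with $a,b\ge0$ implies $y\le\sqrt a+b$. ∎

### B.4 Proof of Theorem 4.1

From now on $\lambda=\eta=\kappa=1$, and (3) reads

$$
\nabla\cdot(\hat p\,\hat s)=\partial_t\hat p+\tfrac12\Delta\hat p. \tag{11}
$$

All networks constructed below are locally Lipschitz in $x$ and of linear growth, uniformly in $t$. For such drifts the probability solution of (11) with given $\hat p_T$ is unique [2, Chapter 9]. So the curves we write down are the marginals of the sampler. We let $\Omega$ be the antisymmetric matrix made of $2\times2$ quarter-turn blocks, with one zero row and column if the dimension is odd.

*Proof of (i).* Choose $A$ by (7). Now $I_1=\nu_{t_0}(f_{t_0})-\int\nu_t(g_t)\,dt$. Since $f$ is a 1-Lipschitz function of $u$, we have $\mathrm{sd}_{t_0}(f_{t_0})\le\mathrm{sd}_{t_0}(\log p_{t_0})$.

By (5), $g=\frac d{2t}-\frac12|s|^2$ on $\{u\le A\}$, and elsewhere the two differ by at most $C(d+m)/t$. So (8) gives $\mathrm{sd}_t(g_t)\le\frac12\mathrm{sd}_t(|s_t|^2)+CdD/t$. By Lemma B.2, (9) and (10),

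$$
\mathcal E\le\Gamma D+CdLD^2+CD\sqrt{AL\mathcal E}.
$$

Solving for $\sqrt{\mathcal E}$ as in Appendix B.3 proves (i).

*Proof of (ii).* Part (i) bounds the upper limit by $\Gamma$. For the lower limit, call $\zeta\in C_c^\infty([t_0,T)\times\mathbb R^d)$ *admissible* if $\mathbb E_{p_t}\zeta_t=0$ and $\mathbb E_{p_t}\zeta_t^2\le1$ for all $t$. Set

$$
\ell(\zeta)=\mathbb E_{p_{t_0}}[\zeta_{t_0}u_{t_0}]+\frac12\int\mathbb E_{p_t}\big[\zeta_t|s_t|^2\big]dt .
$$

*Step 1: admissible $\zeta$ make $\ell(\zeta)$ arbitrarily close to $\Gamma$.* Let $\psi_R=\psi(|x|/R)$. For $F\in\{u,|s|^2\}$ define

$$
\bar F_t=\psi_R\Big(F_t-\frac{\mathbb E_{p_t}[\psi_RF_t]}{\mathbb E_{p_t}\psi_R}\Big),\qquad\zeta^F_t=\frac{\bar F_t}{(R^{-1}+\mathbb E_{p_t}\bar F_t^2)^{1/2}} .
$$

This function is smooth and centered, with norm at most one. The quantity $\mathbb E_{p_t}[\zeta^F_tF_t]$ is bounded in absolute value by $\mathrm{sd}_t(F_t)$ and converges to it as $R\to\infty$.

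Take $\zeta=a_1(t)\zeta^u+a_2(t)\zeta^{|s|^2}$, where $a_1,a_2\ge0$ are smooth, vanish near $T$, and satisfy $a_1+a_2\le1$. Choose $a_1(t_0)=1$, and $a_2=1$ outside small neighborhoods of $t_0$ and $T$. Letting $R\to\infty$ and shrinking the neighborhoods gives $\ell(\zeta)\to\Gamma$. Note that $\Gamma>0$, since $p_{t_0}$ is not constant.

*Step 2: a network with marginals $p(1+D\zeta)$.* Fix an admissible $\zeta$ with $\ell(\zeta)>0$. The function $p_t\zeta_t$ has integral zero. By the Poincaré lemma with compact supports [4, §4], it equals $\nabla\cdot W_t$ for a compactly supported field $W$. The field is given by explicit integrals of $p_t\zeta_t$, so it is smooth in $(t,x)$. Fix $\varphi\in C_c^\infty(\mathbb R^d)$ with $\Omega\nabla\varphi\not\equiv0$. For small $D$ and $b\in[0,1]$ set

$$
\hat p=p(1+D\zeta),\qquad\hat s=\frac{\frac12\nabla p+\frac12\nabla\hat p+D\,\partial_tW+b\,\Omega\nabla\varphi}{\hat p}.
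$$

Since $\partial_tp=\frac12\Delta p$ and $\nabla\cdot(\Omega\nabla\varphi)=0$, equation (11) holds. Also $\hat p_T=p_T$ and $D_\chi\le D$. The error is supported in a fixed compact set, where $e=b\,\Omega\nabla\varphi/\hat p+O(D)$. The network has linear growth because $t|s|^2\le2u=O(1+|x|^2)$.

*Step 3: choice of $b$.* Apply Lemma B.2 with a fixed $A$ so large that $u<A$ on the supports of $\zeta$ and $e$. Then $I_1=D\ell(\zeta)$, $I_2=O(D(D+b))$ and $I_3=0$. Thus

$$
\mathcal E-\delta=D\,\ell(\zeta)+O(D(D+b)).
$$

At $b=0$ we have $\mathcal E=O(D^2)$, so $\delta<0$ for small $D$. At $b=D^{1/4}$ the error $\mathcal E$ is of order $D^{1/2}$, so $\delta>0$. Some intermediate $b$ gives $\delta=0$, and then $\mathcal E=D\ell(\zeta)+o(D)$. With Step 1 this proves (ii).

*Proof of (iii).* Lemma B.1 gives $\Gamma\le CdL$. For a point mass, $u=|Z|^2/2$ and $|s|^2=|Z|^2/t$, so $\Gamma=\sqrt{d/2}\,L$.

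For the mixture, let $r=1+T/t_0\ge3$. Under the component $\mathcal N(0,t_0I)$ of $p_{t_0}$, the mean of $u_{t_0}$ is at most $\frac d2+\log2$. Under the other component it is at least $\frac d2+\frac d2\log r$, because cross-entropy is at least entropy. The standard deviation is at least half the difference of these means. Hence $\Gamma\ge\frac d4\log(r/2)\ge c\,dL$.

For log-concave data, $p_t$ is log-concave. The logarithm of a log-concave density on $\mathbb R^d$ has variance at most $d$ [10], so the first term of $\Gamma$ is at most $\sqrt d$. For the second, we use the Brascamp–Lieb inequality [5]: under a density proportional to $\exp(-U)$ with $\nabla^2U\succ0$,

$$
\operatorname{Var}F\le\mathbb E\big[\nabla F\cdot(\nabla^2U)^{-1}\nabla F\big].
$$

Here $0\preceq\nabla^2u=I/t-\operatorname{Cov}(X_0\mid X_t)/t^2\preceq I/t$. Apply the inequality with $U=u+\epsilon|x|^2$ and $F=|s|^2$, for which $\nabla F=2\nabla^2u\,\nabla u$, and let $\epsilon\downarrow0$. This gives $\mathrm{sd}_t(|s_t|^2)^2\le\frac4t\mathbb E_{p_t}|s_t|^2\le4d/t^2$. Hence $\Gamma\le\sqrt d+\sqrt d\log(T/t_0)=\sqrt d\,L$. ∎

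### B.5 Proof of Proposition 4.2

**Completion.** The remaining constructions share one step. Suppose a network has error $e^0$ with $\|e^0\|^2\le-\langle e^0,s\rangle$. Let $w\ne0$ satisfy $\nabla\cdot(\hat p_tw_t)=0$ and $\langle w,s\rangle=0$. Adding $bw$ to the network changes neither its marginals nor $\langle e,s\rangle$. By continuity, some $b\ge0$ gives $\mathcal E=-\langle e^0,s\rangle$, which means $\delta=0$ by (4).

If the hypotheses hold at each $t$ and $w_t\perp e^0_t$ in $L^2(p_t)$, we obtain gain stationarity at every level by taking

$$
b_t^2\,\mathbb E_{p_t}|w_t|^2=-\mathbb E_{p_t}[e_t^0\cdot s_t]-\mathbb E_{p_t}|e^0_t|^2 .
$$

*Step 1: data that change slowly with the noise level.* By scaling, let $t_0=1$, so $T\ge2$. Given $\Theta$, let $X_0\sim\mathcal N(0,\Theta I)$, where $\Theta$ has density proportional to $\theta^5\exp(-6\theta)$ on $(0,\infty)$. Since $\mathbb E\Theta=1$, (A1) holds.

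For $h\in[0,1]$, the law of $\Theta+h$ has density $r_h(\theta)=(1-h/\theta)_+^5\exp(6h)$ relative to that of $\Theta$. We have $|r_h-1|\le Ch(1+1/\theta)$ and $\mathbb E\Theta^{-4}<\infty$, so $\|r_h(\Theta)-1\|_{L^4}\le Ch$.

Fix $t\in[1,2]$, write $\mathbb E_x$ for expectation given $X_t=x$, and let $G=1/(\Theta+t)\in(0,1]$. Then

$$
\frac{p_{t+h}}{p_t}=\mathbb E_xr_h,\qquad s_t=-x\,\mathbb E_xG,\qquad s_{t+h}=-x\,\bar G,\quad\text{where }\bar G=\frac{\mathbb E_x[r_hG]}{\mathbb E_xr_h}.
$$

The first identity gives $\chi^2(p_{t+h}\|p_t)\le Ch^2$. Since $r_h$ is nondecreasing and $G$ is decreasing in $\Theta$, we have $\bar G\le\mathbb E_xG$, and so $|s_{t+h}|\le|s_t|$. Moreover

$$
|\bar G-\mathbb E_xG|=\big|\mathbb E_x[(r_h-1)(G-\bar G)]\big|\le\mathbb E_x|r_h-1|.
$$

Let $J_t=\mathbb E_{p_t}|s_t|^2\le d$. From $\mathbb E[X_t\cdot s_t(X_t)]=-d$ and $\mathbb E|X_t|^2\le3d$ we get $J_t\ge d/3$. Since $\mathbb E|X_t|^4\le Cd^2$, Hölder's inequality gives an absolute constant $C_0$ with

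$$
\|s_{t+h}-s_t\|_{L^2(p_t)}\le C_0h\sqrt{J_t}.
$$

*Step 2: a sampler that lags behind.* Let $c_0=\min\{\frac1{10},\frac1{2C_0}\}$, and set

$$
\beta_t=\varepsilon(1+c_0-t)_+,\qquad h_t=\varepsilon(1+c_0-t)_+^2 .
$$

Because $h'=-2\beta$, the curve $\hat p_t=p_{t+h_t}$ solves (11) with drift $(1-\beta_t)s_{t+h_t}$. It has $\hat p_T=p_T$ and $D_\chi\le C\varepsilon$. The error is

$$
e^0_t=-\beta_ts_t+(1-\beta_t)(s_{t+h_t}-s_t).
$$

As $h_t\le c_0\beta_t$, the second term has norm at most $\frac12\beta_t\sqrt{J_t}$. Since $\beta_t\le\frac1{10}$,

$$
\mathbb E_{p_t}|e_t^0|^2\le\tfrac94\beta_t^2J_t\le\tfrac12\beta_tJ_t\le-\mathbb E_{p_t}[e^0_t\cdot s_t]\le\tfrac32\beta_tJ_t .
$$

Complete with $w_t=\Omega s_t$. This field is a radial function times $\Omega x$. It is therefore divergence-free for every radial density and pointwise orthogonal to $s_t$ and $e^0_t$. Since $\mathbb E_{p_t}|w_t|^2\ge\frac23J_t$, we have $b_t\le1$, and hence $|\hat s|\le2|s|$. Finally, $\mathcal E$ lies between $\frac12$ and $\frac32$ times $\int\beta_tJ_t\,dt$, which is of order $\varepsilon d$. ∎

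### B.6 Proof of Theorem 4.3

*Proof of (i).* Put the point mass at the origin. Set $z=x/\sqrt t$ and $\tau=\log(T/t)\in[0,S]$, where $S=L-1\ge\log2$. Let $\gamma$ be the standard Gaussian density in the relevant dimension, and $\operatorname{div}_\gamma v=\gamma^{-1}\nabla\cdot(\gamma v)$.

Write $\hat p_t=p_t\,\rho_\tau(z)$ and $e_t=t^{-1/2}v_\tau(z)$. In these variables the sampler has drift $-z/2+v$ and unit noise. So (11) becomes

$$
\partial_\tau\rho+\operatorname{div}_\gamma\big(\rho v-\tfrac12\nabla\rho\big)=0, \tag{12}
$$

and

$$
\mathcal E=\int_0^S\mathbb E_\gamma|v|^2\,d\tau,\qquad-\langle e,s\rangle=\int_0^S\mathbb E_\gamma[v\cdot z]\,d\tau .
$$

*Step 1: the cross-section of one tube.* Fix $\beta$ with $\frac32<\beta<\min(2,3/\alpha)$, which is possible because $\alpha<2$. For a large integer $N$ set

$$
R=N^{-2},\qquad\sigma=R^{2\beta/(2\beta-3)} .
$$

Then $\sigma/R\to0$ as $N\to\infty$. For $\xi\in\mathbb R^3$ and $r=|\xi|$, define

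$$
w(\xi)=-\frac{\xi}{4\pi r^3}\big(\psi(5r)-\psi(r/\sigma)\big),\qquad b(\xi)=\frac{R^\beta\,\psi(5r)\,\xi}{(r^2+\sigma^2)^{\beta/2}},\qquad k=\nabla\cdot b .
$$

These are smooth and supported in $\{r\le\frac25\}$. Direct differentiation gives the following properties.

- $|w|\le r^{-2}\mathbf 1_{\{r\ge\sigma\}}$ and $|b|\le R^\beta r^{1-\beta}$.
- $\nabla\cdot w$ is supported on two shells. On $\frac15\le r\le\frac25$ it lies in $[0,C]$ and has integral $1$. On $\sigma\le r\le2\sigma$ it lies in $[-C\sigma^{-3},0]$ and has integral $-1$.
- For $r\le\frac15$, we have $k=R^\beta(r^2+\sigma^2)^{-\beta/2}\big(3-\frac{\beta r^2}{r^2+\sigma^2}\big)$, with the last factor in $[1,3]$, and $|\nabla k|\le Ck/r$.
- For $r\ge\frac15$, we have $|k|+|\nabla k|\le CR^\beta$.

*Step 2: the network.* Write $z=(z',y)\in\mathbb R^n\times\mathbb R^3$ with $n=d-3$. Divide $[0,1]^3$ into $N^3$ equal cubes with centers $y_i$. On the $i$-th cube put $\xi=N(y-y_i)$ and

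$$
W(y)=\frac{w(\xi)}{N\gamma(y)},\qquad B(y)=\frac{b(\xi)}{N\gamma(y)},
$$

and extend both fields by zero. Then $\operatorname{div}_\gamma W=(\nabla\cdot w)(\xi)/\gamma$ and $\operatorname{div}_\gamma B=k(\xi)/\gamma$. On $[0,1]^3$ we have $c\le\gamma\le1$ and $|\nabla\log\gamma|\le2$. The $dy$-integral of a function of $\xi$ over $[0,1]^3$ equals its $d\xi$-integral over one unit cell.

Let $U(z')=(\sin z'_1,\dots,\sin z'_n)$. Gaussian integration by parts gives

$$
\mathbb E_\gamma|U|^2\le n,\qquad\mathbb E_\gamma\operatorname{div}_\gamma U=0,\qquad\mathbb E_\gamma(\operatorname{div}_\gamma U)^2=n,\qquad\mathbb E_\gamma[U\cdot z']=n\exp(-\tfrac12).
$$

With $a=\tau/S\in[0,1]$ and a constant $\theta>0$, define

$$
\rho=1+a\operatorname{div}_\gamma B,\qquad j=a\theta\big(U\operatorname{div}_\gamma W,\ -W\operatorname{div}_\gamma U\big)-\frac{(0,B)}S,\qquad v=\frac{j+\frac12\nabla\rho}{\rho}.
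$$

The first term of $j$ has zero weighted divergence, so $\operatorname{div}_\gamma j=-\partial_\tau\rho$ and (12) holds. We have $\rho_0=1$ and $\mathbb E_\gamma\rho=1$. Uniformly in $\tau$,

$$
\rho\ge1-CR^\beta,\qquad\mathbb E_\gamma|\rho-1|^\alpha\le CR^{\alpha\beta}\int_0^1r^{2-\alpha\beta}\,dr .
$$

The integral is finite because $\alpha\beta<3$. So the marginals have the required properties for large $N$. The field $v$ is smooth and of linear growth.

*Step 3: the energy.* For $r\le\frac15$ we have $\rho\ge1+ak\ge a(1+k)$. Everywhere $\rho\ge\frac12$ for large $N$. Step 1 therefore gives

$$
\frac a\rho\le2\min\{1,(r/R)^\beta\}\ \text{ for }r\ge\sigma,\qquad\frac{|\nabla\rho|}\rho\le\frac{CN}r\min\{1,(R/r)^\beta\}. \tag{13}
$$

Integrating in polar coordinates and using the choices of $R$ and $\sigma$,

$$
\begin{aligned}
\mathbb E_\gamma|a\operatorname{div}_\gamma W/\rho|^2&\le C\big(1+\sigma^{-3}(\sigma/R)^{2\beta}\big)\le C,\\
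\mathbb E_\gamma|aW/\rho|^2&\le CN^{-2}\int_0^1r^{-2}\min\{1,(r/R)^{2\beta}\}\,dr\le CN^{-2}R^{-1}=C,\\
\mathbb E_\gamma|\nabla\rho/\rho|^2&\le CN^2\int_0^1\min\{1,(R/r)^{2\beta}\}\,dr\le CN^2R=C .
\end{aligned}
$$

Also $\mathbb E_\gamma|B/\rho|^2\le C$. These constants are uniform in $\beta\in(\frac32,2)$. Since $z'$ and $y$ are independent under $\gamma$,

$$
\mathcal E\le CS(\theta^2n+1). \tag{14}
$$

*Step 4: the correlation with the score.* In $\mathbb E_\gamma[v\cdot z]$, the term containing $\operatorname{div}_\gamma U$ has mean zero. The terms containing $B$ and $\nabla\rho$ are paired only with $y$, so by Step 3 they contribute at least $-C$. The remaining term is

$$
\theta n\exp(-\tfrac12)\int_{[0,1]^3}\frac a\rho\,(\nabla\cdot w)(\xi)\,dy .
$$

The outer shell contributes at least $a/(1+CR^\beta)$ to this integral. By (13), the inner shell contributes at least $-2(2\sigma/R)^\beta$, which tends to zero. Since $\int_0^Sa\,d\tau=S/2$, for large $N$ we get

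$$
-\langle e,s\rangle\ge S(\theta n/5-C). \tag{15}
$$

Choose $\theta$ to be a small absolute constant, and then $d_0$ large. By (14) and (15), $\mathcal E\le S\theta n/10\le-\langle e,s\rangle$.

Complete with the field $t^{-1/2}(\Omega z',0)$. It is pointwise orthogonal to $s$, and it is divergence-free for $\hat p_t$ because $\rho$ does not depend on $z'$. The resulting network is gain-stationary, has the same marginals, and has $\mathcal E\ge S\theta n/10\ge c\,dL$.

*Proof of (ii).* Let $p^\star=\mathcal N(0,\operatorname{diag}(0,T))$, so that $p_t$ has variances $V_1=t$ and $V_2=t+T$. Set

$$
k_2(t)=\frac{t_0+T}2-t,\qquad k_1(t)=\frac{\mu-V_2k_2}{t},\qquad\mu=\frac1{\log(T/t_0)}\int\frac{V_2k_2}{t}\,dt .
$$

Then $\int k_1=\int k_2=0$ and $V_1k_1+V_2k_2=\mu$. Moreover $\mu>0$, because $V_2/t$ and $k_2$ are strictly decreasing and $k_2$ has mean zero.

Let $h_i(t)=V_i(t)^2\int_t^Tk_i$, which vanishes at $t_0$ and at $T$. For small $\epsilon>0$, the curve $\hat p_t=\mathcal N(0,\operatorname{diag}(V_i+\epsilon h_i))$ agrees with $p_t$ at both ends. It solves (11) with drift components

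$$
-\frac{1+\epsilon h_i'/2}{V_i+\epsilon h_i}\,x_i .
$$

Uniformly in $t$, the error $e^0$ of this drift satisfies $\mathbb E_{p_t}|e_t^0|^2=O(\epsilon^2)$. Using $h_i'=2h_i/V_i-V_i^2k_i$,

$$
-\mathbb E_{p_t}[e^0_t\cdot s_t]=\sum_{i=1}^2\Big(\frac1{V_i}-\frac{1+\epsilon h_i'/2}{V_i+\epsilon h_i}\Big)=\frac{\epsilon\mu}2+O(\epsilon^2).
$$

Complete at every level with $w_t=\Omega\nabla\log\hat p_t$. This field is divergence-free for $\hat p_t$. It is linear with an off-diagonal matrix, so it is orthogonal in $L^2(p_t)$ to $s_t$ and $e^0_t$. The resulting linear network is gain-stationary at every level, with $\mathcal E>0$ and $\hat p_{t_0}=p_{t_0}$. ∎
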